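# Learning Random Quadratic Generators of Any Polynomial Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic generator maps a hidden Gaussian seed in $\mathbb R^r$ to $d$ quadratic forms of that seed. Chen, Li, Li and Zhang (2023) showed that smoothed generators of this kind can be learned in polynomial time when $r=\tilde O(\sqrt d)$. Their method needs the forms to span all symmetric matrices, and larger seeds have remained out of reach even for random weights. We remove this barrier for Gaussian weights. For every constant $C$, if $r\le d^C$, we recover the weights up to a rotation of the seed, to error $\varepsilon$, with $r^{O(C)}\varepsilon^{-2}$ samples and operations. In particular, the seed may be much longer than the output. We also prove that the exponent must grow linearly in $C$, whatever the running time. Our starting point is the observation, used by Tahmasebi et al. (2024) to represent sharpness measures, that Gaussian averages of a quadratic form determine its spectrum. We show how to rebuild a tuple of noncommuting matrices from a constant number of spectral moments of its linear combinations.

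## 1 Introduction

Many generative models push a Gaussian seed through a neural network. Learning such a model from its outputs is difficult because the seeds are never observed. The simplest nonlinear case is a quadratic map,
$$y_a=\tfrac12 v^\top Q_av,\qquad a=1,\dots,d,\qquad v\sim\mathcal N(0,I_r),$$
which is a network with one hidden layer and quadratic activations.

Chen et al. (2023) asked when polynomial transformations of a Gaussian can be learned efficiently. For quadratic maps, they proved that worst-case parameter learning takes exponentially many samples. They also gave a polynomial-time algorithm for smoothed instances with $r=\tilde O(\sqrt d)$. This restriction is built into their method. When the $Q_a$ span the space of symmetric matrices, moments of order at most three give its multiplication table. When $d\ll r^2$, products of the $Q_a$ leave their span and the table is unavailable.

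This leaves a basic question: *can a typical quadratic generator be learned efficiently when $r\gg\sqrt d$, and at what cost in samples?* We know of no earlier polynomial-time guarantee in this range, even for independent Gaussian weights and $r=d^{0.51}$.

We answer the question for Gaussian weights, starting from an idea in sharpness-aware minimization. Tahmasebi et al. (2024) represent every continuous function of the spectrum of a Hessian $H$ by averages $\mathbb E\,\psi(\frac12v^\top Hv)$. These averages use the values of the quadratic form, but never the probes $v$ themselves. Samples from a generator supply such values for all the matrices $\sum_at_aQ_a$ at once, so they reveal spectral moments of every linear combination of the weights.

Two obstacles separate these moments from the weights. First, they contain traces of products only after summation over all orders of multiplication. Second, the unwanted orders can initially be suppressed only by a power of $d$. When $d=r^{0.01}$, a procedure that amplifies errors even by $\sqrt r$ is useless. We therefore need a reconstruction whose error bounds do not grow with the dimension.

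Our contributions are the following.

- We learn random quadratic generators in polynomial time whenever $r$ is bounded by a polynomial in $d$ (Theorem 1).
- We prove that for $d\approx r^{1/C}$ and large constant $C$, the sample complexity is $r^{\Theta(C)}$ (Theorem 2).
- We give a dimension-free procedure that recovers matrices from noisy versions of their multiplication operators, presented in an unknown basis (Theorem 5).

Gaussian weights are the case of the smoothed model of Chen et al. in which the base generator is zero. We do not treat arbitrary base generators.

## 2 Related Work

The closest work is that of Chen et al. (2023), who reduce the problem to tensor ring decomposition and solve it by sum-of-squares programming. Li and Dou (2020) studied more structured polynomial generators. Chen, Chen and Zhang (2025) give a further algorithm for tensor ring decomposition. It takes ordered traces as input, which the cumulants of a generator do not supply beyond order three.

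If the $Q_a$ commute, the model is an instance of underdetermined independent component analysis. There, high-order tensors allow polynomially many latent variables (Goyal et al., 2014; Bhaskara et al., 2014), while low output dimension forces large samples (Anderson et al., 2014). Our theorems are noncommutative counterparts of these results. Random weights are a standard setting for overcomplete decomposition (Ma et al., 2016; Moitra and Wein, 2019; Bafna et al., 2022). Spectral initialization followed by local refinement is also standard (Anandkumar et al., 2015).

Several ingredients have precedents. Reading multiplication operators from flattened moments is the principle of spectral learning (Hsu et al., 2012). Our norm estimates iterate the noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025), and take the min-cut form familiar from random tensor networks (Hastings, 2017). Maehara and Murota (2011) use commutator operators for approximate block diagonalization. Kitaev (2024) proves dimension-free stability of approximate $C^*$-algebras. Theorem 5 is an algorithmic statement in a similar spirit, with a different proof.

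## 3 Background

### 3.1 Setting

Let $\mathcal S$ be the space of real symmetric $r\times r$ matrices with the Frobenius inner product, and let $n=\dim\mathcal S$. A *random generator* has weights
$$Q_a=(G_a+G_a^\top)/\sqrt{2r},$$
where the $G_a$ have independent standard Gaussian entries. Thus $\|Q_a\|_F\approx\sqrt r$.

The learner knows $r$ and receives independent copies of $y$. Rotating the seed does not change the law of $y$, so we measure error by
$$\operatorname{dist}(\hat Q,Q)=\min_{O\in O(r)}\max_a\|\hat Q_a-O^\top Q_aO\|_F .$$

We write $\|\cdot\|$ for operator norms and for Euclidean norms of vectors, and set $\tau=\frac1r\operatorname{tr}$. Let $\omega=I/\sqrt r$, let $\Omega$ be the orthogonal projector onto $\omega$, and let $P=\mathrm{id}-\Omega$.

Throughout, $C$ is a fixed positive integer and $r$ is sufficiently large in terms of $C$. Outside exponents, $O(\cdot)$ hides constants depending only on $C$, and $\tilde O(\cdot)$ also hides powers of $\log r$. Error terms in operator identities are measured in operator norm. We count real arithmetic operations and treat spectral decompositions as polynomial-time primitives.

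### 3.2 Background on Gaussian Averages of Quadratic Forms

The universality theorem of Tahmasebi et al. (2024) rests on the classical identity
$$\mathbb E\exp(\tfrac\sigma2v^\top Hv)=\prod_i(1-\sigma\lambda_i(H))^{-1/2}.$$
Applied to $Q(t)=\sum_at_aQ_a$ with $\|Q(t)\|<1$, it gives
$$\log\mathbb E\,e^{\langle t,y\rangle}=-\tfrac12\log\det(I-Q(t))=\sum_{j\ge1}\frac{\operatorname{tr}Q(t)^j}{2j}.\tag{1}$$

For $j\ge3$, a *cycle* on $j$ objects is an ordering up to rotation and reversal. For symmetric matrices, define
$$\kappa(X_1,\dots,X_j)=\sum_{\text{cycles }\pi}\operatorname{tr}(X_{\pi(1)}\cdots X_{\pi(j)}).$$
By (1), the joint cumulant of $y_{a_1},\dots,y_{a_j}$ is $\kappa(Q_{a_1},\dots,Q_{a_j})$. Also, $\mathbb Ey_a=\frac12\operatorname{tr}Q_a$ and $\operatorname{Var}y_a=\frac12\operatorname{tr}Q_a^2$.

**Example 1.** A third cumulant is a single trace. A fourth cumulant already mixes three orders:
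$$\operatorname{tr}(Q_1Q_2Q_3Q_4)+\operatorname{tr}(Q_1Q_2Q_4Q_3)+\operatorname{tr}(Q_1Q_3Q_2Q_4).$$

For $X\in\mathcal S$, the *multiplication operator* $J_X:\mathcal S\to\mathcal S$ is $J_X(Y)=XY+YX$. Its eigenvalues are $\lambda_i(X)+\lambda_j(X)$ for $i\le j$.

**Example 2** (Peirce decomposition). Let $u_1,\dots,u_r$ be an orthonormal basis. Put $E_1=u_1u_1^\top$ and $E_i=(u_1u_i^\top+u_iu_1^\top)/\sqrt2$ for $i>1$. Then $J_{E_1}$ has eigenvalue $2$ on $E_1$, eigenvalue $1$ on $E_2,\dots,E_r$, and eigenvalue $0$ on their orthogonal complement. With $X_{ij}=u_i^\top Xu_j$ and $i,j>1$,
$$\langle E_1,J_XE_1\rangle=2X_{11},\quad\langle E_1,J_XE_j\rangle=\sqrt2X_{1j},\quad\langle E_i,J_XE_j\rangle=X_{ij}+\delta_{ij}X_{11}.\tag{2}$$
So the multiplication operator of one rank-one matrix lets us recover every $X$ from $J_X$, in a common basis.

## 4 Learnability and Sample Complexity

**Theorem 1** (Efficient learning). *There is an absolute constant $c_0$ with the following property. Let $C\ge1$, $r\ge r_0(C)$, $r^{1/C}\le d\le r^3$ and $\varepsilon\in(0,1)$. Algorithm 1 uses at most $r^{c_0C}\varepsilon^{-2}$ samples and operations. With probability at least $1-1/r$ over the generator and the samples, it returns $\hat Q$ with $\operatorname{dist}(\hat Q,Q)\le\varepsilon$.*

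The proof is in Appendix F. The restriction $d\le r^3$ is for convenience, since larger $d$ is covered by Chen et al. (2023). Coupling the seeds shows that the learned distribution is within $\varepsilon\sqrt{dr}$ of the true one in 2-Wasserstein distance.

The dependence on $C$ is optimal up to the value of $c_0$.

**Theorem 2** (Lower bound). *Fix $C\ge100$ and let $d=\lceil r^{1/C}\rceil$. Any estimator that uses at most $r^{C/4}$ samples from a random generator satisfies $\operatorname{dist}(\hat Q,Q)>\sqrt r/2$ with probability tending to one as $r\to\infty$.*

The proof is in Appendix G. It uses (1) to show that so few samples see only the first $C$ cumulants, which cannot describe the weights.

## 5 From Cumulants to Multiplication Operators

Set
$$k=25C,\quad K=2k+2,\quad m=\Big\lfloor\frac{r^{1/C}}{4k+2}\Big\rfloor,\quad\eta=m^{-1/5},\quad\rho=m^{-1/12}.$$
Then $m\le r$, $m^k\asymp r^{25}$, $\eta^k=O(r^{-5})$ and $\rho^k=O(r^{-2})$.

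Choose $4k+2$ disjoint *blocks* of $m$ outputs each. Split them into families $\mathcal A,\mathcal B,\mathcal D$ of $k$, $k$ and $K$ blocks. Let $D$ be the set of outputs in the blocks of $\mathcal D$. A *transversal* $\mathbf a$ of a family picks one output from each block, and $Q_{\mathbf a}$ is the corresponding list of matrices.

**Definition 1.** For transversals $\mathbf a$ of $\mathcal A$ and $\mathbf a'$ of $\mathcal B$, and for $b\in D$, define the matrices
$$M(\mathbf a,\mathbf a')=\frac r{2m^k}\kappa(Q_{\mathbf a},Q_{\mathbf a'}),\qquad M_b(\mathbf a,\mathbf a')=\frac r{2m^k}\kappa(Q_{\mathbf a},Q_b,Q_{\mathbf a'}).$$
For a family $\mathcal I$, define a linear map from $\mathcal S$ to vectors indexed by transversals of $\mathcal I$:
$$\Phi_{\mathcal I}(X)_{\mathbf a}=\sqrt r\,m^{-|\mathcal I|/2}\,\kappa(X,Q_{\mathbf a}).$$
For $\mathcal I\in\{\mathcal A,\mathcal B\}$, define $\Psi_{\mathcal I,b}$ with the same normalization, but summing over the cycles on $(X,Q_b,Q_{\mathbf a})$ in which $X$ and $Q_b$ are not adjacent.

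For a tuple $X=(X_a)_{a\in D}$ of symmetric matrices, put
$$|X|^2=\frac1m\sum_{a\in D}\tau(X_a^2),\qquad|X|_\infty=\max_a\|X_a\|,\qquad F_0(X)=\big(m^{-K/2}\kappa(X_{\mathbf a})\big)_{\mathbf a},$$
where $\mathbf a$ ranges over transversals of $\mathcal D$. Let $\partial_iF_0$ be the derivative of $F_0$ at $Q$ with respect to block $i$.

**Theorem 3** (Regularity). *With probability at least $1-r^{-2}$, all of the following hold.*

*(i) Every $\|Q_a\|\le3$. Averaging over any one block,*
$$\operatorname{avg}(\operatorname{tr}Q_a)^2\le4,\quad\operatorname{avg}Q_a^2=I+\tilde O(m^{-1/2}),\quad\operatorname{avg}Q_a\otimes Q_a=\Omega+\tilde O(m^{-1/2}).$$

*(ii) For all $b\in D$, we have $\|\Psi_{\mathcal A,b}\|,\|\Psi_{\mathcal B,b}\|=\tilde O(1)$, and*
$$M=\Phi_{\mathcal A}\Phi_{\mathcal B}^*+\tilde O(m^{-1/2}),$$
$$M_b=\Phi_{\mathcal A}J_{Q_b}\Phi_{\mathcal B}^*+\Psi_{\mathcal A,b}\Phi_{\mathcal B}^*+\Phi_{\mathcal A}\Psi_{\mathcal B,b}^*+\tilde O(m^{-1/2}).$$

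*(iii) If $|\mathcal I|\ge k$, then $\Phi_{\mathcal I}^*\Phi_{\mathcal I}=\nu\,\mathrm{id}+\beta\Omega+\tilde O(m^{-1/2})$. Here $\nu=|\mathcal I|!/2$, and $\beta\ge0$ depends only on $|\mathcal I|$.*

*(iv) For $\mathcal I\in\{\mathcal A,\mathcal B\}$ and $b\in D$, we have $P\Phi_{\mathcal I}^*\Psi_{\mathcal I,b}P=\tilde O(m^{-1/2})$.*

*(v) For distinct blocks $i,j\in\mathcal D$ and every tuple $\Delta$,*
$$\langle\partial_iF_0[\Delta],\partial_jF_0[\Delta]\rangle=(K-2)!\,\tau(\alpha_i\alpha_j)+O(e_ie_j)+\tilde O(m^{-1/2})|\Delta|^2,$$
*where $\alpha_i=\operatorname{avg}_{a\in i}\Delta_aQ_a$ and $e_i=|\tau(\alpha_i)|+|\operatorname{avg}_{a\in i}\tau(\Delta_a)\operatorname{tr}Q_a|$.*

The proof is in Appendix B. This is the only place where the upper bound uses randomness of the weights. In Theorems 4–6, we assume (i)–(v), and we assume that the cumulants used, all of order at most $K$, are known to within $\xi\le r^{-2}$.

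Let $U\Lambda V^\top$ be the rank-$n$ truncated singular value decomposition of the estimate of $M$. Put $W_{\mathcal A}=\Lambda^{-1/2}U^\top$ and $W_{\mathcal B}=\Lambda^{-1/2}V^\top$.

The entries of $\Phi_{\mathcal A}(Q_b)$ are scaled cumulants. So are those of $\Phi_{\mathcal A}(\omega)$, because $\kappa(I,Q_{\mathbf a})=k\,\kappa(Q_{\mathbf a})$. Using the estimated cumulants, compute
$$\hat\omega=W_{\mathcal A}\Phi_{\mathcal A}(\omega),\qquad q_b=\tfrac2{\sqrt r}W_{\mathcal A}\Phi_{\mathcal A}(Q_b),\qquad\hat P=I_n-\hat\omega\hat\omega^\top.$$
Let $\hat J_b$ be the symmetric part of
$$\hat PW_{\mathcal A}M_bW_{\mathcal B}^\top\hat P+q_b\hat\omega^\top+\hat\omega q_b^\top.\tag{3}$$

**Theorem 4** (Approximate multiplication). *There is an isometric identification of $\mathbb R^n$ with $\mathcal S$ under which $\|\hat J_b-J_{Q_b}\|\le\eta$ for all $b\in D$.*

The proof is in Appendix C. The learner does not know this identification.

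## 6 From Multiplication Operators to Matrices

To apply Example 2, we need the multiplication operator of a rank-one matrix. Diagonalizing some $\hat J_b$ does not suffice, because $\eta$ can be far larger than its eigenvalue gaps. Instead, we first approximate the whole space $\{J_X:X\in\mathcal S\}$ and then search inside it.

Averaging over one block of $\mathcal D$, define on symmetric $n\times n$ matrices
$$\hat{\mathcal L}(Z)=\operatorname{avg}_b\,[\hat J_b,[\hat J_b,Z]].$$
Let $\hat{\mathcal V}$ be its spectral subspace for eigenvalues below $3$. On $\hat{\mathcal V}$, define
$$\ell(Z)=\frac{\operatorname{tr}Z}{r+1},\qquad g(Z,Z')=\frac{\operatorname{tr}ZZ'-\ell(Z)\ell(Z')}{r+2},$$
$$h_Z(Z')=\frac{\operatorname{tr}ZZ'^2-\ell(Z)g(Z',Z')-2\ell(Z')g(Z,Z')}{r+4}.$$
To *normalize* $Z$ is to rescale it, with a sign, so that $g(Z,Z)=1$ and $\lambda_{\max}(Z)=\|Z\|$.

**Definition 2** (Rank reduction). Given a normalized $Z\in\hat{\mathcal V}$, let $Z_1$ maximize the quadratic form $h_Z$ on the $g$-unit sphere. Let $Z_2$ maximize it over $g$-unit vectors that are $g$-orthogonal to $Z$. Among $Z_1$, $Z+Z_2$ and $Z-Z_2$, return the element $Z'$ with the largest $\|Z'\|/\sqrt{g(Z',Z')}$, normalized.

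Both maximizations are eigenvector computations. Start from any normalized element and perform $\lceil3\log r\rceil$ reductions. Let $\hat E_1,\dots,\hat E_r$ be the top $r$ orthonormal eigenvectors of the result, in decreasing order of eigenvalue. For each $b\in D$, solve (2) with left sides $\langle\hat E_i,\hat J_b\hat E_j\rangle$, and call the solution $Q_b^0$.

**Theorem 5** (Dimension-free reconstruction). *For some $O\in O(r)$, we have $\|Q_b^0-O^\top Q_bO\|=O(\sqrt\eta)$ for all $b\in D$.*

The proof is in Appendix D.

## 7 Refinement to Arbitrary Accuracy

Let $F=(F_0,F_1,F_2,F_3)$, where
$$F_1(X)=\Big(\frac{\tau(X_a)}{\sqrt m}\Big)_{a\in D},\quad F_2(X)=\Big(\tfrac12\operatorname{avg}_{a\in i}\tau(X_a^2)\Big)_{i\in\mathcal D},\quad F_3(X)=\frac1{m\sqrt r}\sum_{a\in D}[X_a,Q_a^0].$$
The last component carries the Frobenius norm and fixes the rotation of the seed. Let $\hat F$ consist of the estimates of $F_0(Q),F_1(Q),F_2(Q)$, followed by $0$.

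Let $H=dF(Q^0)$, with the norm $|\cdot|$ on its domain, and let $\mathcal U=\{X:|X-Q^0|_\infty\le\rho\}$. Starting from $Q^0$, iterate
$$X\leftarrow\operatorname{Proj}_{\mathcal U}\Big(X-\|H\|^{-2}H^*\big(F(X)-\hat F\big)\Big).\tag{4}$$
The projection clips the eigenvalues of each $X_a-Q_a^0$.

**Theorem 6** (Linear convergence). *After $O(\log(1/\xi))$ iterations, there is $O\in O(r)$ with $|X-O^\top QO|=O(\xi)$.*

The proof is in Appendix E.

## 8 The Learning Algorithm

> **Algorithm 1**
>
> **Input:** samples of $y$, and $r,C,\varepsilon$.
>
> 1. Estimate the required cumulants to accuracy $\xi=\varepsilon r^{-3}$.
> 2. Compute the operators $\hat J_b$ by (3).
> 3. Compute $\hat{\mathcal V}$, perform the rank reductions, and obtain $Q^0$ from (2).
> 4. Run (4), and call the result $(\hat Q_a)_{a\in D}$.
> 5. Fix $\mathcal I\subset\mathcal D$ with $k$ blocks, and form $\hat\Phi_{\mathcal I}$ from the $\hat Q_a$. For each $b\notin D$, let $\hat Q_b$ be the least-squares solution of $\hat\Phi_{\mathcal I}(X)=\Phi_{\mathcal I}(Q_b)$, using estimated cumulants on the right.
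>
> **Output:** $\hat Q_1,\dots,\hat Q_d$.

## 9 Conclusion

Random quadratic generators can be learned in polynomial time at every polynomial latent dimension. The exponent of their sample complexity is of order $\log r/\log d$ when this ratio is a large constant. The constant $c_0$ in our proof is large, and we make no claim of practical efficiency. Its optimal value remains open, as do generators of higher degree and the smoothed model with $r\gg\sqrt d$.

## A Gaussian Tensor Networks

A *Gaussian network* is a multigraph with $O(1)$ vertices and edges, in which two vertices are designated *terminals*. Each edge $e$ carries an identity matrix of dimension $n_e\le r$. Each nonterminal vertex carries an independent standard Gaussian tensor, with one index for each incident edge end.

Contracting all indices at nonterminal vertices leaves a matrix $\mathcal N$. Its rows and columns are indexed by the edge ends at the first and second terminal, respectively. Let $\mathrm{cut}$ be the minimum, over vertex bipartitions separating the terminals, of the product of the dimensions of the crossing edges. Fix $p=2\lceil\log r\rceil$.

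**Lemma 1.** $(\mathbb E\|\mathcal N\|^p)^{1/p}=\tilde O\big(\sqrt{\prod_en_e/\mathrm{cut}}\big)$.

*Proof.* The noncommutative Khintchine inequality (Pisier, 2003, §9.8) states that, for independent standard Gaussians $g_i$ and an absolute constant $c$,
$$\Big(\mathbb E\big\|\textstyle\sum_ig_iA_i\big\|_{S_p}^p\Big)^{1/p}\le c\sqrt p\,\max\big\{\|[A_1\ A_2\ \cdots]\|_{S_p},\ \|[A_1^\top\ A_2^\top\ \cdots]\|_{S_p}\big\},$$
where $S_p$ is the Schatten norm. Apply it to one vertex, conditionally on the others. The two block matrices are, up to transposition, the networks obtained by merging that vertex into one terminal or the other. Bound the maximum of their $p$-th powers by the sum, and repeat.

We end with one deterministic matrix for each bipartition. It is a tensor product of an identity for each crossing edge and a vector of norm $\sqrt{n_e}$ for each other edge. Its rank is polynomial in $r$, so its $S_p$ norm is $O(1)$ times its operator norm. ∎

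By Markov's inequality, the same bound holds with probability $1-r^{-10}$.

A block $(Q_a)_{a\in i}$ is $(2r)^{-1/2}$ times the sum of an $m\times r\times r$ Gaussian tensor and its transpose in the last two indices. By the triangle inequality, Lemma 1 also applies to vertices carrying independent blocks or single matrices $Q_b$, with a factor $r^{-1/2}$ for each such vertex. We call the edges that carry an output index *label edges*.

**Lemma 2** (Decoupling). *Let $B$ be a bilinear map into a normed space, and let $g,g'$ be independent standard Gaussian vectors. Then*
$$\|B(g,g)-\mathbb EB(g,g)\|_{L^p}\le2\|B(g,g')\|_{L^p}.$$

*Proof.* By Jensen's inequality, the left side is at most $\|B(g,g)-B(g',g')\|_{L^p}$. This difference equals $B(u,w)+B(w,u)$, where $u,w=(g\pm g')/\sqrt2$ are independent standard Gaussian vectors. ∎

## B Proof of Theorem 3

We use polynomially many events of exponentially small probability and $O(r)$ applications of Lemma 1. A union bound therefore gives the stated probability.

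**Part (i).** The bound $\|Q_a\|\le3$ is the standard Gaussian matrix estimate. The trace bound follows from $\operatorname{tr}Q_a\sim\mathcal N(0,2)$ and chi-square concentration.

The two matrix averages have means $I+O(1/r)$ and $\Omega+O(1/r)$. After decoupling, their fluctuations are networks with prefactor $(mr)^{-1}$. For the first, $\prod n_e=mr^3$ and $\mathrm{cut}=r$. For the second, $\prod n_e=mr^4$ and $\mathrm{cut}=r^2$. Both bounds are $\tilde O(m^{-1/2})$.

**Part (ii).** Let $R_{\mathbf a}$ be half the sum of the products of $Q_{\mathbf a}$ in all $k!$ orders. It is symmetric, and $\kappa(X,Q_{\mathbf a})=\operatorname{tr}XR_{\mathbf a}$.

Call a cycle on $\mathcal A\cup\mathcal B$ *separated* if $\mathcal A$ forms a single arc. The separated cycles sum to $2\operatorname{tr}R_{\mathbf a}R_{\mathbf a'}$, which contributes $\Phi_{\mathcal A}\Phi_{\mathcal B}^*$ to $M$. We can insert $Q_b$ into such a cycle at a junction of the arcs, inside the $\mathcal A$ arc, or inside the $\mathcal B$ arc. These choices give the three stated terms of $M_b$.

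Every other cycle is a ring of edges of dimension $r$. Its $\mathcal A$ vertices are joined to one terminal by label edges, and its $\mathcal B$ vertices to the other. By Lemma 1, it contributes $\tilde O(r/\sqrt{\mathrm{cut}})$. There are three kinds of bipartition.

- If no ring edge is cut, then $k$ label edges are cut.
- If no label edge is cut, then at least four ring edges are cut, since the cycle is not separated after deleting $Q_b$.
- Otherwise, at least two ring edges and one label edge are cut.

Hence $\mathrm{cut}\ge r^2m$, as required.

For a cycle in $\Psi_{\mathcal I,b}$, one terminal is the argument $X$ on the ring and the other holds all label edges. Lemma 1 again gives $\tilde O(r/\sqrt{\mathrm{cut}})$, now with $\mathrm{cut}\ge\min(r^2,m^k)=r^2$.

**Parts (iii)–(v).** Each claim concerns a bilinear form that is a sum, over pairs of cycles, of averaged products of two traces. Draw the traces as a top ring and a bottom ring, and call their edges *bonds*. Some blocks occur in both rings, as in the table. The prefactor and edge factor are explained below.

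| Part | Shared blocks | Other top nodes | Other bottom nodes | Prefactor | Edge factor |
|---|---|---|---|---|---|
| (iii) | $\mathcal I$ | $X$ | $Y$ | $r$ | $r^2$ |
| (iv) | $\mathcal I$ | $X,\ Q_b$ | $Y$ | $r^{1/2}$ | $r^3$ |
| (v) | $\mathcal D\setminus\{i,j\}$ | $\Delta^i,\ Q^j$ | $Q^i,\ \Delta^j$ | $m^{-1}$ | $r^4m^2$ |

Superscripts denote restriction to a block. The terminals are $X,Y$ in (iii) and (iv), and $\Delta^i,\Delta^j$ in (v). In (v), label edges join $\Delta^i$ to $Q^i$ and $\Delta^j$ to $Q^j$.

*Expansion.* A shared block contributes $\operatorname{avg}_a(Q_a)_{uv}(Q_a)_{u'v'}$. Write this as its centered part plus its mean,
$$r^{-1}(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}).$$
Expanding gives $O(1)$ terms. In a given term, $f$ blocks are centered. The other $w$ shared blocks are *paired*: each is replaced by $r^{-1}$ times two *strands*, and each strand joins a top bond to a bottom bond.

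Bonds and strands concatenate into closed loops, each worth $r$, and into *wires* between the remaining nodes. Put $s=w-\#\text{loops}$.

Apply Lemma 2 to each centered block in turn. The term becomes a Gaussian network multiplied by $r^{-s}(mr)^{-f}$ and by the tabulated prefactor. In (v), that prefactor is $m^{-2}\cdot r^{-1}\cdot mr$. Its factors come from the averages over $i$ and $j$, the scaling of $Q^i$ and $Q^j$, and the passage from Euclidean norms to $|\cdot|$. The product of edge dimensions is $(r^2m)^f$ times the tabulated edge factor. In all three cases, Lemma 1 bounds the norm of the term by
$$\tilde O\big(r^{2-s}m^{-f/2}\,\mathrm{cut}^{-1/2}\big).\tag{5}$$

*Structure of terms with small $s$.* Suppose the paired blocks form $t$ maximal arcs in the top ring. The ends of these arcs give $2t$ distinct strands that lie on wires. Every loop contains at least two strands, and there are $2w$ strands in all. Hence $s\ge t$. The same holds for the bottom ring. In particular, $s=0$ forces $w=0$.

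Now suppose $s=1$. The paired blocks form one arc in each ring, only the two end strands lie on wires, and every loop has exactly two strands. The end strands join the remaining top and bottom nodes into a single ring, so $\mathrm{cut}\ge r^2$. Each loop matches a top bond with a bottom bond between the same two blocks. Thus the two arcs are the same path, and for $w\ge2$ this path determines the strands.

*Discarding terms.* The bound (5) is $\tilde O(m^{-1/2})$ in each of these cases:

- $s=0$, since then $f\ge k$;
- $s\ge3$, since $m\le r$;
- $s\in\{1,2\}$ and $f\ge1$;
- $s=2$ and the terminals are connected, since then $\mathrm{cut}\ge m$.

Only terms with $f=0$ remain. They have either $s=1$, or $s=2$ with disconnected terminals.

*Remaining terms in (iii).* The terms with $s=1$ have equal top and bottom cycles. There are $\nu$ of them, each equal to $\operatorname{tr}XY$. Each disconnected term equals $r^{-1}\operatorname{tr}X\operatorname{tr}Y=\langle X,\Omega Y\rangle$, and their number depends only on $|\mathcal I|$.

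*Remaining terms in (iv).* The top ring has two paired arcs, so $s\ne1$. A disconnected term has three nodes, so one terminal is alone in its component. The term then has a factor $\operatorname{tr}X$ or $\operatorname{tr}Y$, and it vanishes on traceless matrices.

*Remaining terms in (v).* In a disconnected term, the components are $\{\Delta^i,Q^i\}$ and $\{\Delta^j,Q^j\}$. The first contributes $\tau(\alpha_i)$ or $\operatorname{avg}_{a\in i}\tau(\Delta_a)\operatorname{tr}Q_a$, and likewise for the second. These terms total $O(e_ie_j)$.

If $s=1$, then $i$ and $j$ are adjacent, and the two cycles either agree or differ by exchanging $i$ and $j$. There are $(K-2)!$ terms of the first kind, each equal to
$$\operatorname{avg}_{a\in i,\,b\in j}\tau(\Delta_aQ_b\Delta_bQ_a)=\tau(\alpha_i\alpha_j).$$
A term of the second kind is the ring $\Delta^i,Q^j,Q^i,\Delta^j$. Any bipartition cuts either four wires, or two wires and a label edge. So $\mathrm{cut}\ge r^2m$, and (5) is again $\tilde O(m^{-1/2})$. ∎

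## C Proof of Theorem 4

Estimation changes $M$, $M_b$ and the two vectors of cumulants by $O(r\xi)=O(1/r)$ in norm. This is absorbed in the errors below. Write $\approx$ for equality up to $\tilde O(m^{-1/4})$.

By (ii) and (iii), the top $n$ singular values of the estimate $\hat M$ lie between $1$ and $O(1)$, and the rest are $\tilde O(m^{-1/2})$. Since $|\mathcal A|=|\mathcal B|$, part (iii) also gives
$$\hat M\hat M^\top=(\Phi_{\mathcal A}\Phi_{\mathcal A}^*)^2+\tilde O(m^{-1/2}).$$
For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Therefore $U\Lambda U^\top\approx\Phi_{\mathcal A}\Phi_{\mathcal A}^*$, and similarly $V\Lambda V^\top\approx\Phi_{\mathcal B}\Phi_{\mathcal B}^*$.

It follows that $(W_{\mathcal A}\Phi_{\mathcal A})(W_{\mathcal A}\Phi_{\mathcal A})^*\approx I_n$. Identify $\mathbb R^n$ with $\mathcal S$ through the polar factor of $W_{\mathcal A}\Phi_{\mathcal A}$, so that $W_{\mathcal A}\Phi_{\mathcal A}\approx\mathrm{id}$. Since $W_{\mathcal A}\hat MW_{\mathcal B}^\top=I_n$, we also have $W_{\mathcal B}\Phi_{\mathcal B}\approx\mathrm{id}$.

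Next,
$$\Lambda W_{\mathcal A}=W_{\mathcal A}U\Lambda U^\top\approx\Phi_{\mathcal A}^*.$$
Multiplying on the right by $\Phi_{\mathcal A}$ gives $\Lambda\approx\nu\,\mathrm{id}+\beta\Omega$. Hence $\nu PW_{\mathcal A}\approx P\Phi_{\mathcal A}^*$. By (iv) and $\|\Psi_{\mathcal A,b}\|=\tilde O(1)$, we get $PW_{\mathcal A}\Psi_{\mathcal A,b}P\approx0$. The same holds for $\mathcal B$. Part (ii) now yields
$$PW_{\mathcal A}M_bW_{\mathcal B}^\top P\approx PJ_{Q_b}P.$$

Finally, $\hat\omega\approx\omega$ and $q_b\approx2Q_b/\sqrt r=J_{Q_b}\omega$, while
$$J_{Q_b}=PJ_{Q_b}P+J_{Q_b}\Omega+\Omega J_{Q_b}-2\tau(Q_b)\Omega.$$
By (i), $|\tau(Q_b)|\le2\sqrt m/r\le2m^{-1/2}$. Thus $\hat J_b\approx J_{Q_b}$, and the error is at most $\eta$ for large $r$. ∎

## D Proof of Theorem 5

We use the identification of Theorem 4.

**Step 1: the exact commutator operator.** Define $\mathcal L$ like $\hat{\mathcal L}$, but with the true operators $J_{Q_b}$. Both are self-adjoint for the Frobenius inner product. Let $\mathcal V=\{J_X:X\in\mathcal S\}$.

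Regard a symmetric operator on $\mathcal S$ as a tensor in $(\mathbb R^r)^{\otimes4}$ that is symmetric in positions $1,2$ and in positions $3,4$. Let superscripts, and the subscripts of $\Omega$, denote positions. By (i), $\mathcal L$ is the restriction of
$$\operatorname{avg}_b\big(Q_b^{(1)}+Q_b^{(2)}-Q_b^{(3)}-Q_b^{(4)}\big)^2=4\,\mathrm{id}+2(S_0-S_1-S_2)+O(\eta),$$
where
$$S_0=\Omega_{12}+\Omega_{34},\qquad S_1=\Omega_{13}+\Omega_{24},\qquad S_2=\Omega_{14}+\Omega_{23}.$$

Each $S_i$ has spectrum in $\{0,1,2\}$. The product of two of these projectors sharing exactly one position has norm $1/r$, so $\|S_iS_j\|\le4/r$ for $i\ne j$. For $q(t)=t(t^2-1)(t^2-4)$, this gives
$$q(S_0-S_1-S_2)=q(S_0)+q(-S_1)+q(-S_2)+O(1/r)=O(1/r).$$
Hence the spectrum of $\mathcal L$ lies within $O(\eta)$ of $\{0,2,4,6,8\}$.

Direct multiplication gives $\mathcal L(J_X)=J_{X'}$, where $X'=\operatorname{avg}_b[Q_b,[Q_b,X]]$. The map $X\mapsto X'$ is $2P+O(\eta)$. Thus $\mathcal V$ is invariant, with eigenvalues at most $2+O(\eta)$.

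If $Z\perp\mathcal V$, then its partial trace over positions $2,4$ is a symmetric matrix orthogonal to all of $\mathcal S$, so it vanishes. By the symmetries of $Z$, we get $S_1Z=S_2Z=0$. Therefore $\langle Z,\mathcal LZ\rangle\ge(4-O(\eta))\|Z\|_F^2$. So $\mathcal V$ is exactly the spectral subspace of $\mathcal L$ for eigenvalues below $3$.

**Step 2: perturbation in two norms.** Consider the two norms on linear maps of matrices induced by $\|\cdot\|_F$ and by $\|\cdot\|$. In both, $\mathcal L=O(1)$ and $\hat{\mathcal L}-\mathcal L=O(\eta)$. Let $\Pi,\hat\Pi$ be the orthogonal projectors onto $\mathcal V,\hat{\mathcal V}$.

Fix a polynomial $\chi$, depending only on $k$, such that $\chi-1$ vanishes to order $k$ at $0,2$ and $\chi$ vanishes to order $k$ at $4,6,8$. The differences $\Pi-\chi(\mathcal L)$ and $\hat\Pi-\chi(\hat{\mathcal L})$ are $O(\eta^k)$ in the first norm. They are therefore $O(r\eta^k)=O(\eta)$ in the second. Telescoping gives $\chi(\hat{\mathcal L})-\chi(\mathcal L)=O(\eta)$ in both norms. So $\hat\Pi-\Pi=O(\eta)$ in both.

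Consequently, $\iota(X)=\hat\Pi J_X$ is a linear bijection from $\mathcal S$ to $\hat{\mathcal V}$, and
$$\|\iota X-J_X\|=O(\eta)\|X\|,\qquad\|\iota X-J_X\|_F=O(\eta)\|J_X\|_F.\tag{6}$$

Summing powers of the eigenvalues $\lambda_i+\lambda_j$ gives
$$\operatorname{tr}J_X=(r+1)\operatorname{tr}X,\qquad\operatorname{tr}J_X^2=(r+2)\operatorname{tr}X^2+(\operatorname{tr}X)^2,$$
$$\operatorname{tr}J_X^3=(r+4)\operatorname{tr}X^3+3\operatorname{tr}X\operatorname{tr}X^2.$$
By polarization, the formulas for $\ell,g,h$, evaluated at $J_X$ and $J_Y$, give exactly $\operatorname{tr}X$, $\operatorname{tr}XY$ and $\operatorname{tr}XY^2$.

We have $\|J_X\|_F=O(\sqrt r)\|X\|_F$ and $|\operatorname{tr}X|\le\sqrt r\|X\|_F\le r\|X\|$. By (6), $\ell(\iota X)=\operatorname{tr}X+O(\eta\sqrt r)\|X\|_F$. Hölder's inequality and (6) then give
$$\begin{aligned}g(\iota X,\iota Y)&=\operatorname{tr}XY+O(\eta)\|X\|_F\|Y\|_F,\\h_{\iota X}(\iota Y)&=\operatorname{tr}XY^2+O(\eta)\|X\|\,\|Y\|_F^2.\end{aligned}\tag{7}$$
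In particular, $g$ is positive definite.

**Step 3: rank reduction.** For $Z=\iota X$, let $\mu(Z)=\|X\|/\|X\|_F\ge r^{-1/2}$. By (6) and (7), the score in Definition 2 is $2(1+O(\eta))\mu$. We claim that one reduction returns an element with
$$\mu_{\rm new}\ge\min\{1.2\,\mu(Z),\ 1-O(\eta)\}.\tag{8}$$

Let $\lambda=\lambda_{\max}(X)$. Normalization gives $\|X\|_F=1+O(\eta)$ and $\lambda=(1+O(\eta))\|X\|$. Let $P_\gamma$ be the spectral projector of $X$ for eigenvalues at least $(1-\gamma)\lambda$, and let $s_\gamma$ be its rank.

Suppose $Y\in\mathcal S$ has $\|Y\|_F=1$ and $\operatorname{tr}XY^2\ge(1-\theta)\lambda$. Since $\operatorname{tr}XY^2\le\lambda-\gamma\lambda\|(I-P_\gamma)Y\|_F^2$, we have $\|(I-P_\gamma)Y\|_F^2\le\theta/\gamma$. Therefore
$$\|P_\gamma YP_\gamma\|^2\ge\frac{\|P_\gamma YP_\gamma\|_F^2}{s_\gamma}\ge\frac{1-2\theta/\gamma}{s_\gamma}.\tag{9}$$
Write $Z_1=\iota Y_1$ and $Z_2=\iota Y_2$. Both $Y_1$ and $Y_2$ have Frobenius norm $1+O(\eta)$.

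*Case $s_{0.001}=1$.* Compare $Y_1$ with the projector onto the top eigenvector of $X$. By (7), $Y_1/\|Y_1\|_F$ satisfies the hypothesis of (9) with $\theta=O(\eta)$. Taking $\gamma=0.001$ gives $\mu(Z_1)\ge1-O(\eta)$.

*Case $s_{0.001}\ge2$.* The span of the projectors onto the top two eigenvectors contains a nonzero $Y$ with $g(Z,\iota Y)=0$. Comparing with this $Y$, we find that $Y_2/\|Y_2\|_F$ satisfies the hypothesis with $\theta=0.001+O(\eta)$.

Take $\gamma=0.1$. Since $s_{0.1}\le(1+O(\eta))/(0.81\lambda^2)$, inequality (9) gives a unit vector $u$ in the range of $P_{0.1}$ with $|u^\top Y_2u|\ge0.88\lambda$. Also $u^\top Xu\ge0.9\lambda$. For one choice of sign,
$$\|X\pm Y_2\|\ge1.78\lambda,\qquad\|X\pm Y_2\|_F=\sqrt2+O(\eta).$$
That candidate has $\mu\ge1.25\,\mu(Z)$. This proves (8).

**Step 4: reading the matrices.** After $\lceil3\log r\rceil$ reductions, (8) gives $\mu(Z)\ge1-O(\eta)$. Hence $\|X-u_1u_1^\top\|_F=O(\sqrt\eta)$ for a unit vector $u_1$, and $Z=J_{u_1u_1^\top}+O(\sqrt\eta)$.

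The eigenvalues $2,1,0$ in Example 2 are separated by constant gaps. By the Davis–Kahan theorem (Bhatia, 1997, §VII.3), the corresponding spectral projectors move by $O(\sqrt\eta)$ in operator norm. We can therefore complete $u_1$ to an orthonormal basis so that, up to a common sign, the isometries $e_i\mapsto\hat E_i$ and $e_i\mapsto E_i$ differ by $O(\sqrt\eta)$.

The matrices $(\langle\hat E_i,\hat J_b\hat E_j\rangle)$ and $(\langle E_i,J_{Q_b}E_j\rangle)$ then differ by $O(\sqrt\eta)$. Inverting (2) rescales the first row and column and subtracts a multiple of the identity on the remaining block. This increases the operator norm error by at most an absolute constant factor. ∎

## E Proof of Theorem 6

The cumulants and the conclusions of Theorem 3 are invariant under simultaneous orthogonal conjugation. By Theorem 5, we may assume $|Q-Q^0|_\infty=O(\sqrt\eta)=o(\rho)$.

**Step 1: fixing the rotation.** On skew-symmetric matrices, define
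$$\Gamma(\Xi)=\operatorname{avg}_{a\in D}[e^\Xi Q_ae^{-\Xi},Q_a^0],\qquad\mathcal E(\Xi)=\operatorname{avg}_{a\in D}Q_a\Xi Q_a.$$
Both maps take skew-symmetric values. Equip this space with the operator norm. Then $\Gamma(0)=O(\sqrt\eta)$. By (i), on the ball $\|\Xi\|\le\rho$,
$$d\Gamma(\Xi)=2(\mathrm{id}-\mathcal E)+O(\rho).$$

Since $\Omega$ annihilates skew-symmetric matrices, $\mathcal E$ shrinks their Frobenius norm by a factor of at most $\eta$. In the norm induced by $\|\cdot\|$, it follows that $\|\mathcal E^j\|\le\min(9^j,\sqrt r\,\eta^j)$. The Neumann series gives $(\mathrm{id}-\mathcal E)^{-1}=O(1)$.

The map $\Xi\mapsto\Xi-\frac12(\mathrm{id}-\mathcal E)^{-1}\Gamma(\Xi)$ is thus $O(\rho)$-Lipschitz on the ball and moves $0$ by $O(\sqrt\eta)$. It has a fixed point of norm $O(\sqrt\eta)$. After conjugating $Q$ by the exponential of this fixed point, we have
$$Q\in\mathcal U,\qquad F_3(Q)=0,\qquad\|\hat F-F(Q)\|=O(\xi).$$

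**Step 2: the derivative is bounded below.** In the notation of (v), put $\alpha=\sum_i\alpha_i$. We have
$$\sum_i\tau(\alpha_i^2)\le\frac1r\sum_i\|\alpha_i\|_F^2\le9|\Delta|^2.$$
Splitting $\alpha$ into its symmetric and skew-symmetric parts gives
$$\sum_{i\ne j}\tau(\alpha_i\alpha_j)=\tau(\alpha^2)-\sum_i\tau(\alpha_i^2)\ge-\frac{\|\alpha-\alpha^\top\|_F^2}{4r}-9|\Delta|^2.$$

Since $\alpha-\alpha^\top=\frac1m\sum_a[\Delta_a,Q_a]$,
$$r^{-1/2}\|\alpha-\alpha^\top\|_F\le\|F_3(\Delta)\|_F+O(\rho)|\Delta|.$$
By (i) and Cauchy–Schwarz, $e_i\le\|dF_2(Q)\Delta\|+2\|F_1(\Delta)\|$. For the diagonal terms, (iii) gives
$$\sum_i\|\partial_iF_0[\Delta]\|^2=\frac1{mr}\sum_i\sum_{a\in i}\|\Phi_{\mathcal D\setminus\{i\}}(\Delta_a)\|^2\ge\Big(\frac{(K-1)!}2-o(1)\Big)|\Delta|^2.$$

Combining these bounds with (v),
$$\|dF_0(Q)\Delta\|^2\ge(K-2)!\Big(\frac{K-1}2-9-o(1)\Big)|\Delta|^2-O(1)\sum_{l=1}^3\|dF_l(Q)\Delta\|^2.$$
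As $K\ge52$, we conclude that $\|dF(Q)\Delta\|\ge c|\Delta|$ for some $c=c(C)>0$.

**Step 3: the derivative is nearly constant on $\mathcal U$.** Fix $X\in\mathcal U$ and an ordered list of $k$ distinct blocks of $\mathcal D$. We first show that every $r\times r$ matrix $Y$ satisfies
$$\operatorname{avg}_{\mathbf a}\big(\operatorname{tr}YX_{a_1}\cdots X_{a_k}\big)^2=O(1/r)\,\|Y\|_F^2.\tag{10}$$

The left side is $\operatorname{tr}((Y\otimes Y)T)$. Here $T=T_1\cdots T_k$, and $T_l=\operatorname{avg}X_a\otimes X_a=\Omega+O(\rho)$ is the average over the $l$-th block. Thus $\langle\omega,T\omega\rangle=1+O(\rho)$.

Each $T_l$ has second singular value $O(\rho)$, so the exterior square satisfies $\|\wedge^2T\|=O(\rho^k)=O(r^{-2})$. Testing $\wedge^2T$ on vectors $x\wedge\omega$ and $x'\wedge\omega$ gives
$$\langle\omega,T\omega\rangle\,T=T\Omega T+O(r^{-2}).$$
The nuclear norm of $Y\otimes Y$ is at most $r\|Y\|_F^2$, so the error term is consistent with (10).

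For the main term, write $T\omega=B/\sqrt r$ and $T^\top\omega=B'/\sqrt r$. The matrices $B,B'$ are averages of products of $2k$ matrices of norm at most $4$. Hence
$$\operatorname{tr}((Y\otimes Y)T\Omega T)=\tau(B'YBY^\top)=O(1/r)\|Y\|_F^2.$$
This proves (10).

Every term of $d^2F_0(X)[\Delta,\Delta']$ is a cycle in which two blocks carry $\Delta$ and $\Delta'$. The remaining $2k$ blocks include $k$ consecutive ones. Apply (10) to those, with $Y$ the product of the other factors. If $a$ is the output carrying $\Delta'$, then $\|Y\|_F=O(1)|\Delta|_\infty\|\Delta'_a\|_F$. Averaging gives
$$\|d^2F_0(X)[\Delta,\Delta']\|=O(1)\,|\Delta|_\infty|\Delta'|.$$
The same argument gives $\|dF_0(X)\Delta\|=O(1)|\Delta|$. The corresponding bounds for $F_1,F_2,F_3$ are immediate.

Since $\mathcal U$ is convex, $dF(X)=H+O(\rho)$ throughout $\mathcal U$. By Step 2, the singular values of $H$ lie between $c/2$ and $O(1)$.

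**Step 4: contraction.** For $X\in\mathcal U$, we have $F(X)-F(Q)=(H+O(\rho))(X-Q)$. Projection onto $\mathcal U$ is nonexpansive for $|\cdot|$ and fixes $Q$. One step of (4) therefore gives
$$|X_{\rm new}-Q|\le\Big(1-\frac{c^2}{4\|H\|^2}+O(\rho)\Big)|X-Q|+O(\xi).$$
For large $r$, the coefficient is bounded away from one in terms of $C$ alone. The theorem follows. ∎

## F Proof of Theorem 1

Condition on the conclusions of Theorem 3. Since $|y_a|\le\frac32\|v\|^2$, a product of at most $K$ outputs has second moment $O(r^{2K})$. There are $O(r^{3K})$ such products.

Take $N=\lceil r^{7K+10}\varepsilon^{-2}\rceil$ samples. By Chebyshev's inequality, all these moments are estimated to within $\xi r^{-K-1}$, except with probability $O(r^{-2})$. A cumulant of order at most $K$ is a polynomial in these moments, with Lipschitz constant $O(r^K)$ near their true values. So the estimated cumulants have error at most $\xi$.

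Theorems 4–6 now apply. After conjugating $Q$,
$$\|\hat Q_a-Q_a\|_F=O(\sqrt{mr}\,\xi)=O(r\xi)\qquad(a\in D).$$

It follows that $\|\hat\Phi_{\mathcal I}-\Phi_{\mathcal I}\|=O(r^{3/2}\xi)$. The vector $\Phi_{\mathcal I}(Q_b)$ is estimated to within $\sqrt r\,\xi$. By (iii), the smallest singular value of $\Phi_{\mathcal I}$ is at least one. Since $\|Q_b\|_F\le3\sqrt r$, the least-squares error is $O(r^2\xi)\le\varepsilon$ for every $b\notin D$.

All arrays have size at most a fixed power of $r$, because $m^K\le r^{52}$. There are $O(\log(r/\varepsilon))$ iterations. As $K=50C+2$, the sample and time bounds follow. ∎

## G Proof of Theorem 2

Call $Q$ *typical* if, for all $a,b$,
$$\|Q_a\|\le3,\qquad|\operatorname{tr}Q_a|\le d^2,\qquad|\operatorname{tr}Q_aQ_b-r\delta_{ab}|\le d^2.$$
The last two quantities have second moment $O(1)$. By Chebyshev's inequality and the Gaussian norm bound, $Q$ is typical with probability $1-o(1)$.

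Rescale the output to $z=\sqrt{2/r}\,y$, and let $\mathcal M_Q$ be its moment generating function. Put $\bar Q=\sqrt{2/r}\,Q$ and $R=r^{1/20}$. Note that $d\le2r^{1/100}$.

**Step 1: the density.** We use the saddlepoint method (Daniels, 1954). Let $Q$ be typical. For complex $w$ with $\|w\|\le2R$,
$$\|\bar Q(w)\|\le9R\sqrt{d/r}\le r^{-2/5}.$$
The $j$-th term of (1), applied to $\bar Q$, is thus at most $r^{1-2j/5}$. Using typicality for the first two terms, we obtain
$$\log\mathcal M_Q(w)=\tfrac12w^\top w+o(1),\qquad\text{uniformly for }\|w\|\le2R.\tag{11}$$
By a Chernoff bound, $\Pr(\|z\|_\infty>d)=O(de^{-d^2/2})$.

Fix a point $z$ with $\|z\|_\infty\le d$, so that $\|z\|\le R$. Let $B=I-\bar Q(z)=I+o(1)$. For real $t$, let $\sigma_j$ be the eigenvalues of $B^{-1/2}\bar Q(t)B^{-1/2}$. The determinant formula gives
$$|\mathcal M_Q(z+it)|=\mathcal M_Q(z)\prod_j(1+\sigma_j^2)^{-1/4}.$$

By typicality, $\sum_j\sigma_j^2\ge\|t\|^2$ and $\sigma_j^2\le20d\|t\|^2/r\le\|t\|^2/R^2$. Concavity of $\log(1+x)$ bounds the product by $(1+\|t\|^2/R^2)^{-R^2/4}$. Since $R^2/8\ge d$, the integral of this bound over $\|t\|>R$ is at most
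$$2^{-R^2/8}(\pi R)^d\le e^{-R^2/20}.$$

Fourier inversion of the exponentially tilted law therefore gives the density
$$p_Q(z)=(2\pi)^{-d}\int\mathcal M_Q(z+it)\,e^{-(z+it)^\top z}\,dt.\tag{12}$$
By (11), on $\|t\|\le R$ the integrand is $(1+o(1))e^{-\|z\|^2/2-\|t\|^2/2}$. This part of the integral is thus within a factor $1+o(1)$ of the integral of its modulus. The remaining part has relative size $O(e^{-R^2/20})$.

**Step 2: few distinguishable laws.** Partition the typical generators into cells by rounding all coefficients of the polynomials $\operatorname{tr}Q(t)^j$, for $j\le C$, to multiples of $r^{-C}$. There are at most $(d+1)^C=O(r)$ coefficients, each of size $O(r)$. Hence there are $e^{\tilde O(r)}$ cells.

If $Q$ and $Q'$ lie in the same cell, then (1) gives, for $\|w\|\le2R$,
$$|\log\mathcal M_Q(w)-\log\mathcal M_{Q'}(w)|=O\big(r^{-C}+r^{1-2(C+1)/5}\big)=O(r^{-C/3}).$$
By (12), $p_Q(z)=(1+O(r^{-C/3}))\,p_{Q'}(z)$ whenever $\|z\|_\infty\le d$. The two laws are therefore within $O(r^{-C/3})$ in total variation.

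Choose a representative of each cell, and give the estimator samples from that representative in place of $Q$. With at most $r^{C/4}$ samples, this changes its success probability by $o(1)$. Once the seeds and the estimator's own randomness are fixed, its output takes at most $e^{\tilde O(r)}$ values as $Q$ ranges over typical generators.

**Step 3: no fixed answer is likely to be close.** Fix a tuple $Q'$. Suppose $Q$ is typical and $\operatorname{dist}(Q',Q)\le\sqrt r/2$. Then every $\|Q'_a\|_F\le2\sqrt r$, and some orthogonal $O$ satisfies
$$\sum_a\langle Q_a,OQ'_aO^\top\rangle\ge dr/3.$$

Take a $1/100$-net of $O(r)$ in operator norm, of size at most $201^{r^2}$. For some point of the net, the same sum is at least $dr/4$. For each fixed point, the sum is a centered Gaussian with variance at most $8d$. The event therefore has probability at most
$$201^{r^2}e^{-dr^2/256}\le e^{-r^2}.$$
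A union bound over the $e^{\tilde O(r)}$ possible outputs shows that the success probability is $o(1)$. ∎
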